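# Searching for Bayesian Networks with Restricted Mechanisms: Polynomial Neighborhoods without False Local Optima for Generic Parameters and Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy search over equivalence classes of directed acyclic graphs (DAGs) is correct for large samples from a faithful distribution, but a class may have exponentially many neighbors. Restricted acyclic partially directed graphs (RPDAGs) have few neighbors, but they admit false local optima and have lacked a statistical meaning. In this paper we determine, up to polynomial factors, how many neighbors are needed. We consider $n$ variables with a common finite set of states. Their conditional tables come from a known family that is analytic, symmetric in the parents, compatible with dropping irrelevant parents, and unrestricted for a single parent. We attach an index $k$ to the family and prove that it is finite unless the family contains every table. For finite $k$, we construct a decomposable score and a search space with at most $n^3+(k+1)2^kn^2$ neighbors per configuration. For every generating DAG, whatever its degrees, and almost all parameters, its class is the only local optimum with probability tending to one as the sample grows. The factor $2^k$ is necessary, when $k<n$, for consistent scores that respect distribution equivalence. The configurations are exactly the distribution equivalence classes. For binary variables they are the RPDAGs, whenever the two-parent tables are neither the logistic ones nor unrestricted.

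## 1. Introduction

A Bayesian network combines a DAG with one conditional probability table for each variable. Its structure is usually learned either by testing conditional independences or by maximizing a scoring function with a local search. In the second approach, much depends on the search space. Small neighborhoods make each move cheap, whereas large ones help the search to avoid poor local optima.

Greedy equivalence search (Chickering, 2002) lies at one extreme. It finds the generating equivalence class in large samples from a faithful distribution, at the price of exponential neighborhoods. Its selective version (Chickering & Meek, 2015) uses $n^{O(d)}$ neighbors when no node has more than $d$ parents. At the other extreme, Acid and de Campos (2003) introduced RPDAGs, which postpone some decisions about arc directions while keeping the moves as cheap as those between DAGs. They left two matters unresolved. They found no clear semantics for RPDAGs, and they suggested that the search might need a further operator, able to undo head-to-head patterns.

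In this paper we show that both matters depend on how several causes combine to produce an effect. A node with many parents is rarely given an arbitrary table; it is given a logistic, probit, noisy-OR or similar mechanism. We consider any family of mechanisms satisfying the four conditions of Definition 1, and we attach to it an index $k$. The index is finite as soon as the family excludes a single table. Our results are the following.

- **No false local optima (Theorem 3).** Let $k$ be finite. We generalize RPDAGs, add one operator, and break the ties of the BIC score by the fit of the mechanisms. For a fixed family, each configuration has $O(n^3)$ neighbors. For every generating DAG and almost all parameters, the generating class is the only local optimum in the large-sample limit, and hill climbing reaches it within $n^4$ moves.
- **The meaning of RPDAGs (Theorem 4).** Two DAGs represent the same distributions if and only if they are Markov equivalent and agree on the parents of every node with more than $k$ parents. For $k=1$, which includes probit networks, these classes are the RPDAGs.
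- **Optimality (Theorem 5).** Suppose that the generating DAG has at most $d\le n-1$ parents per node. For consistent scores that respect distribution equivalence, the number of neighbors needed to exclude false local optima is $2^{\min(k,d)}$, up to a factor polynomial in $n$. Without a bound on the parents, a consistent score that ties all Markov equivalent DAGs needs exponentially many neighbors, whatever the family.

All the statistical statements keep $n$ fixed and let the sample size grow. We bound the numbers of neighbors and moves, not the sample size.

Section 2 recalls the facts about DAGs that we need. Section 3 studies families of mechanisms. Section 4 describes the search space and its operators, and Section 5 proves that it has no false local optima. Section 6 gives the lower bound and a comparison with earlier work. Section 7 closes with some remarks.

## 2. DAGs, Equivalence and Independence Maps

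Let $\mathcal U$ be a set of $n\ge2$ variables, each with states $X=\{0,\dots,r-1\}$, where $r\ge 2$. We write $Pa_H(y)$ for the parents of $y$ in a DAG $H$. A *sink* is a node without children. Every node counts as its own ancestor, and a set is *ancestral* if it contains the ancestors of its members.

We use the graphoid properties of d-separation freely. We also use the criterion of Lauritzen, Dawid, Larsen and Leimer (1990): $S$ d-separates $x$ and $y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $S\cup\{x,y\}$.

Two DAGs are *Markov equivalent* if they have the same d-separations. An arc $x\to y$ is *covered* if $Pa_H(y)=Pa_H(x)\cup\{x\}$.

**Theorem 1 (Verma & Pearl, 1990; Chickering, 1995)** *Two DAGs are Markov equivalent exactly when their skeletons and their v-structures coincide. Reversing a covered arc yields a Markov equivalent DAG. If $H\ne H'$ are Markov equivalent, some covered arc of $H$ has the opposite direction in $H'$.*

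A covered reversal exchanges two in-degrees. Markov equivalent DAGs therefore share their multiset of in-degrees, and hence the quantity
$$\dim(H)=\sum_{y}(r-1)\,r^{|Pa_H(y)|}.$$

We call $H$ an *I-map* of $G$ if every d-separation of $H$ holds in $G$. For an ordering $\sigma$ of $\mathcal U$, let $G_\sigma$ contain $x\to y$ exactly when $x$ precedes $y$ and the other predecessors of $y$ do not d-separate them in $G$. If $\sigma$ is a topological ordering of $G$, then $G_\sigma=G$.

**Theorem 2 (Pearl, 1988, Section 3.3)** *If $\sigma$ is a topological ordering of $H$, the following are equivalent:*

1. *$H$ is an I-map of $G$.*
2. *For each $y$, the set $Pa_H(y)$ d-separates $y$ in $G$ from its other predecessors.*
3. *$H$ contains $G_\sigma$.*

A distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

## 3. Families of Mechanisms

Let $\mathcal T_m$ be the set of strictly positive conditional tables $f(b\mid u)$, with $b\in X$ and $u\in X^m$.

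**Definition 1 (family)** *A family $\mathcal F$ is a sequence of sets $\mathcal F_m\subseteq\mathcal T_m$, $m\ge0$, such that:*

1. *$\mathcal F_m$ is a connected real-analytic submanifold of $\mathcal T_m$, closed in $\mathcal T_m$.*
2. *$\mathcal F_m$ is invariant under permutations of the parents.*
3. *A table that ignores one parent belongs to $\mathcal F_{m+1}$ if and only if it belongs to $\mathcal F_m$ once that parent is dropped.*
4. *$\mathcal F_1=\mathcal T_1$.*

For example, let $r=2$, and let $\lambda:(0,1)\to\mathbb R$ be an analytic link function with nowhere vanishing derivative. The tables for which $\lambda(f(1\mid u))$ is affine in $u$ form a family. This covers the logistic, probit and linear mechanisms. It also covers $\lambda(p)=\log(1-p)$, whose family contains the leaky noisy-OR gates with active causes as an open subset. For general $r$, multinomial logistic regression with interactions up to a fixed order gives a family.

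The *model* $\mathcal M(G)$ consists of the distributions that factorize according to $G$ with all tables in $\mathcal F$. Two DAGs are *distribution equivalent* if their models coincide. "Almost every $P\in\mathcal M(G)$" refers to the connected manifold $\prod_y\mathcal F_{|Pa_G(y)|}$.

We shall use the *identity principle*: a closed subset of a connected analytic manifold that is locally defined by analytic equations is either the whole manifold or a null set. In particular, this applies to the preimage of $\mathcal F_m$ under an analytic map.

### 3.1 The Index of a Family

Write $f\in\mathcal T_m$ as $f(b\mid a,u)$, where $a$ is the state of the first parent and $u\in X^{m-1}$. For a prior $\pi\in\mathcal T_{m-1}$, Bayes' rule gives the table
$$(I_\pi f)(a\mid b,u)=\frac{\pi(a\mid u)f(b\mid a,u)}{\sum_{a'}\pi(a'\mid u)f(b\mid a',u)}.$$
A prior is *simple* if it depends on at most one coordinate of $u$.

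**Definition 2 (index)** *A level $m\ge1$ is invertible if $I_\pi f\in\mathcal F_m$ for every $f\in\mathcal F_m$ and every simple $\pi$. The index $k$ of $\mathcal F$ is the supremum of its invertible levels.*

Condition 4 gives $k\ge1$. Invertibility seems a weak requirement, but it forces the family to be very large. A *tilt* of $f$ is a table proportional, as a function of $b$, to $f(b\mid a,u)\,x_u(b)$, where the $x_u$ are arbitrary positive vectors.

**Proposition 1** *If level $m$ is invertible, then $\mathcal F_m$ is closed under all tilts and under $I_\pi$ for every $\pi\in\mathcal T_{m-1}$. Moreover, $\mathcal F_{m-1}=\mathcal T_{m-1}$.*

**Proof:** The case $m=1$ is trivial, so let $q=m-1\ge1$. We shall isolate one configuration $u$ by iterated commutators, a device reminiscent of Barrington (1989).

(1) *Inversion is a local diffeomorphism.* View $f$ as a tuple $(M_u)_{u\in X^q}$ of stochastic matrices, with rows indexed by $a$. Let $\langle A\rangle$ denote the matrix $A$ with normalized rows, and let $D(x)$ be the diagonal matrix with diagonal $x$. Put $T(M)=\langle M^\top\rangle$. Applied to each component, $T$ is inversion with the uniform prior, and $I_\pi f$ is the tilt of $Tf$ by $x_u=\pi(\cdot\mid u)$.

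Let $\Omega$ be the manifold of positive invertible stochastic matrices. If $M\in\Omega$ has column sums $\rho$ and $M'=T(M)$, then
$$\rho^\top=\mathbf 1^\top (M')^{-1},\qquad M=(M')^\top D(\rho).$$
Thus $T:\Omega\to\Omega$ has a smooth left inverse, and is a diffeomorphism onto an open subset.

The set $V=\mathcal F_m\cap\Omega^{X^q}$ is open in $\mathcal F_m$, and it is nonempty by conditions 2–4. By hypothesis $T(V)\subseteq V$. Being an injective immersion, $T$ maps $V$ diffeomorphically onto an open subset $U$ of $V$.

(2) *Tangent vector fields.* Let $E_{ij}$ be the matrix units. Let $A_i$ be the vector field on $\Omega$ with flow $M\mapsto\langle Me^{tE_{ii}}\rangle$, and let $B_i$ be its pull-back under $T$. For a field $Y$ on $\Omega$ and a function $\chi:X^q\to\{0,1\}$, let $\chi Y$ be the field on $\Omega^{X^q}$ with components $\chi(u)Y(M_u)$. Then
$$[\chi Y,\chi'Y']=\chi\chi'\,[Y,Y'].$$

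Suppose that $\chi$ depends on at most one coordinate. The flow of $\chi A_i$ takes $Tf$ to tables $I_\pi f$ with $\pi$ simple. Hence $\chi A_i$ is tangent to $\mathcal F_m$ along $U$, and by (1) the field $\chi B_i$ is tangent along $V$. All iterated brackets of these fields are therefore tangent along $U$.

Fix $u_0\in X^q$. Its indicator $\delta$ is a product of $q$ functions, each depending on one coordinate. Consequently, for all $i,j,l$, the fields
$$\delta\cdot\operatorname{ad}(A_i)^p[A_j,B_l],\qquad p\in\{q,q+1\},\tag{1}$$
are tangent to $\mathcal F_m$ along $U$.

(3) *Computing the brackets.* Fix $f\in U$. Put $M=M_{u_0}$ and $\psi(x)=\langle MD(x)\rangle$ for positive vectors $x$, so that $\psi(\mathbf 1)=M$. The linear field $x\mapsto E_{ii}x$ is $\psi$-related to $A_i$. Since
$$T(\psi(x))=\langle M^\top D(Mx)^{-1}\rangle,$$
the linear field with matrix $C=-M^{-1}E_{ll}M$ is $\psi$-related to $B_l$.

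Brackets of related fields are related, and brackets of linear fields are matrix commutators up to sign. For $j\ne i$ and $p\ge1$,
$$\operatorname{ad}(E_{ii})^p[E_{jj},C]=-C_{ij}E_{ij}+(-1)^pC_{ji}E_{ji}.$$
Choose $l$ with $(M^{-1})_{il}\ne0$. Then $C_{ij}=-(M^{-1})_{il}M_{lj}\ne0$, so a linear combination of the two fields in (1) corresponds to $E_{ij}$. As $E_{ij}\mathbf 1=E_{ii}\mathbf 1$, this combination agrees with $\delta A_i$ at $f$. Hence $\delta A_i$ is tangent to $\mathcal F_m$ along $U$.

(4) *Conclusion.* The flow of $\delta A_i$ is a tilt, and defines an analytic map $\mathcal F_m\times\mathbb R\to\mathcal T_m$. By (3), it sends a nonempty open set into $\mathcal F_m$. By the identity principle, its whole image lies in $\mathcal F_m$. Composing these flows over all $i$ and $u_0$ gives every tilt.

Each $I_\pi f$ is a tilt of $Tf$, so it lies in $\mathcal F_m$. Finally, the tilts of the uniform table are all the tables that ignore the first parent. Condition 3 gives $\mathcal F_{m-1}=\mathcal T_{m-1}$. $\square$

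**Proposition 2** *Let $\mathcal F$ have index $k$.*

*(a) For every integer $m$ with $1\le m\le k$, we have $\mathcal F_{m-1}=\mathcal T_{m-1}$, and $\mathcal F_m$ is closed under all $I_\pi$. In particular, $k=\infty$ if and only if $\mathcal F$ contains every table.*

*(b) For $r=2$, we have $k=1$ if and only if $\mathcal F_2$ is neither $\mathcal T_2$ nor the set $L$ of logistic tables.*

*(c) The family of a link $\lambda$ has index $2$ if $\lambda$ is an affine function of the logit, and index $1$ otherwise.*

**Proof:** (a) Apply Proposition 1 at an invertible level $m'\ge m$. If $m'>m$, condition 3 shows that $\mathcal F_m$ and $\mathcal F_{m-1}$ contain all tables.

(b) If $k\ge2$, then $\mathcal F_2$ is closed under tilts depending on either parent, so it contains $L$. Both sets are closed connected submanifolds, with $\dim L=3$ and $\dim\mathcal T_2=4$. Therefore $\mathcal F_2$ equals $L$ or $\mathcal T_2$. Conversely, if $f\in L$, the log-odds of $I_\pi f$ is a multiple of $b$ plus a function of the binary variable $u$. So $I_\pi f\in L$.

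(c) Here $\dim\mathcal F_2=3$, so $k\le2$. Put $\varphi=\lambda\circ\operatorname{logit}^{-1}$. Then $\mathcal F_2=L$ exactly when
$$\varphi(\alpha)+\varphi(\alpha+\beta+\gamma)=\varphi(\alpha+\beta)+\varphi(\alpha+\gamma)$$
for all $\alpha,\beta,\gamma$. This is equivalent to $\varphi''=0$. $\square$

### 3.2 Generic Distributions

**Definition 3 (generic distribution)** *A distribution $P\in\mathcal M(G)$ is generic if it is faithful to $G$ and, for every $y$ and $S\subseteq\mathcal U\setminus\{y\}$, the relation $P(y\mid S)\in\mathcal F$ implies $Q(y\mid S)\in\mathcal F$ for all $Q\in\mathcal M(G)$.*

**Proposition 3** *Almost every $P\in\mathcal M(G)$ is generic.*

**Proof:** The second requirement follows from the identity principle, since $P(y\mid S)$ is analytic in the tables. For faithfulness we follow the strategy of Meek (1995b). It suffices to show that if $x$ and $y$ are d-connected given $S$, they are dependent given $S$ under some member of $\mathcal M(G)$.

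We first find a table for the colliders. By the identity principle and conditions 2–4, almost every $f\in\mathcal F_2$ depends on its second parent and has an invertible matrix $M=(f(b\mid a,0))_{a,b}$. Fix such an $f$, and put $K_b=(f(b\mid a,a'))_{a,a'}$. If every $K_b$ had rank one, we could write $f(b\mid a,a')=f(b\mid a,0)\,x_{a'}(b)$. Summing over $b$ would give $Mx_{a'}=\mathbf 1$, so $x_{a'}=\mathbf 1$ and $f$ would ignore its second parent. Hence some $K=K_b$ has rank at least two.

Take a d-connecting path with the fewest colliders, and a shortest directed path from each collider to $S$. These directed paths are mutually disjoint and meet the main path only at their origins. Otherwise, rerouting along them would give a d-connecting path with fewer colliders.

Give each collider the table $f$, alternating the order of its two parents along the path. Let every other node with a parent in this subgraph copy that parent, and make all remaining nodes uniform and independent. The resulting distribution is a limit of members of $\mathcal M(G)$.

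When all of $S$ takes the state $b$, the joint table of $x$ and $y$ is proportional to $KK^\top K\cdots$, with one factor for each collider. A nonempty product of this form has the rank of $K$, and the empty product is the identity. So $x$ and $y$ are dependent given $S$, both in the limit and near it. $\square$

## 4. The Search Method

### 4.1 The Search Space

Fix an integer $h\ge1$. A node is *large* in a DAG if it has more than $h$ parents, and *small* otherwise.

**Definition 4 ($h$-equivalence)** *We write $H\simeq_hH'$ if $H$ and $H'$ are Markov equivalent and every node that is large in either has the same parents in both. The classes of $\simeq_h$ form the search space $\mathcal S_h$.*

For $h=1$, this says that the skeletons and the head-to-head patterns $x\to y\leftarrow z$ coincide, whether or not $x$ and $z$ are adjacent. By Proposition 4 of Acid and de Campos (2003), $\mathcal S_1$ is the space of RPDAGs. For $h\ge n-1$ we obtain Markov equivalence, which we also denote by $\simeq_\infty$.

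**Proposition 4** *We have $H\simeq_hH'$ if and only if they are connected by reversals of covered arcs whose heads are small. If $h\le k$, then $H\simeq_hH'$ implies $\mathcal M(H)=\mathcal M(H')$.*

**Proof:** Such a reversal changes only two parent sets, and both nodes are small before and after it. Conversely, the covered arc supplied by Theorem 1 has endpoints whose parents differ in $H$ and $H'$. They are therefore small, and we may reverse the arc and use induction.

Now reverse a covered arc $x\to y$, where $y$ has $m\le k$ parents. The new table of $y$ lies in $\mathcal T_{m-1}$, and that of $x$ has the form $I_\pi f$ with $f\in\mathcal F_m$. Both lie in $\mathcal F$ by Proposition 2(a). The same argument applies to the opposite reversal. $\square$

### 4.2 The Operators

**Definition 5 (rotation)** *Let $s=v_0,v_1,\dots,v_m$, with $m\ge1$, be nodes of $H$ such that $v_1$ is large and*
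$$Pa_H(v_i)=Pa_H(v_{i-1})\cup\{v_{i-1}\}\qquad(1\le i\le m).$$
*The corresponding rotation reverses the arcs $s\to v_1,\dots,s\to v_m$.*

When the arcs are reversed in this order, each is covered at its turn. A rotation therefore yields a Markov equivalent DAG.

The *neighbors* of a class in $\mathcal S_h$ are the classes of the DAGs obtained from any of its members by one of the following operations:

- the addition or deletion of one arc;
- a rotation, optionally followed by the deletion of one arc into $s$ or $v_m$.

For $h=1$, the first item corresponds to the five operators of Acid and de Campos.

Let us illustrate the second item with $h=1$ and the generating DAG $y\to x\leftarrow z$. Consider the RPDAG formed by $x\to z\leftarrow y$ and a link between $x$ and $y$. It is complete, and every deletion asserts a false independence, so the five operators cannot improve it. In the member containing $y\to x$, however, we may rotate along $x,z$ and then delete $y\to z$. This produces the generating DAG.

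### 4.3 Neighboring Configurations

**Proposition 5** *A class in $\mathcal S_h$ has at most $n^3+(h+1)2^hn^2$ neighbors. Given one member $H$, representatives of all of them can be listed in time $2^hn^{O(1)}$.*

**Proof:** (1) *An operation depends only on the parent sets that it changes.* Since rotations preserve Markov equivalence, it suffices to consider Markov equivalent DAGs with the same parents at $y$, and to add or delete $x\to y$ in both.

A shortest directed path from $y$ to another node has no chords. Its first arc belongs to both DAGs, and each subsequent arc does too, since otherwise their v-structures would differ. So $y$ has the same descendants in both, and an addition is legal in both or in neither.

The only v-structures that can change are those centered at $y$ and those with endpoints $x$ and $y$. The former agree in the two results. The latter are absent after an addition. After a deletion, they are centered at exactly the children of $y$ adjacent to $x$. The results are thus Markov equivalent. If we started from members of one class, their large nodes also agree.

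(2) *Additions and deletions.* Call $\{z\}\cup Pa(z)$ the *scope* of $z$. A covered reversal replaces two nested scopes by two nested scopes, keeping the larger one. By Proposition 4, the scope of a small node in any member is therefore contained in the scope of a small node of $H$.

Each small node of $H$ accounts for at most $(h+1)2^h$ candidate pairs $(y,Pa(y))$, and each large node for one. There are fewer than $n$ choices of $x$ for each pair. This gives at most $(h+1)2^hn^2$ neighbors.

(3) *Rotations.* In a rotation, $v_{i-1}$ is the unique node whose scope is $Pa(v_i)$. The nodes $v_1,\dots,v_m$ are large, so their parents are the same throughout the class. Reading the sequence backwards, we see that $(s,v_m)$ determines all its nodes and their parents. As $s\to v_m$ is an arc of $H$, there are at most $n^2/2$ rotations. Each has at most $2n$ continuations.

(4) *Listing.* In polynomial time one can find a DAG Markov equivalent to $H$ with prescribed directions on some edges, or decide that none exists (Meek, 1995a). For each candidate $(y,Pa(y))$, prescribe the edges at $y$ and at the large nodes. Any solution belongs to the class, because the multiset of in-degrees is fixed. We then apply to it the additions and deletions into $y$, and the rotations starting at $y$ with their optional deletions. $\square$

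## 5. The Exploring Process and Its Local Optima

Throughout this section, $G$ is the generating DAG.

### 5.1 Advancing a Sink

Given an ordering $\sigma$, repeatedly discard its last node, as long as that node is a sink of the subgraph of $G$ induced by the remaining nodes. The set $W$ that remains is ancestral in $G$, and we call it the *active part* of $\sigma$. It is empty exactly when $\sigma$ is a topological ordering of $G$.

If $W\ne\emptyset$, the *pivot* $s$ is the sink of $G[W]$ that comes last in $\sigma$. It has a successor $c\in W$, and we let $\sigma^+$ be the ordering with $s$ and $c$ exchanged. Either $s$ becomes last in $W$ and the active part shrinks, or the active part and the pivot stay the same. Iterating $\sigma\mapsto\sigma^+$ thus ends at a topological ordering of $G$.

The next proposition is a version, for the graphs $G_\sigma$, of the analysis of reversible and deletable arcs by Chickering and Meek (2015), from which we take the idea of advancing a sink of $G$. We give a short direct proof.

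**Proposition 6** *Let $H=G_\sigma$, with pivot $s$ and successor $c$. If $s\to c\notin H$, then $G_{\sigma^+}=H$. Otherwise $s\to c$ is covered, and $G_{\sigma^+}$ is obtained by reversing it and deleting some, possibly none, of the arcs into $s$ or $c$.*

**Proof:** In the first case, both orderings are topological for $H$ and its subgraphs. Theorem 2 gives $G_{\sigma^+}\subseteq H$, and then $H\subseteq G_{\sigma^+}$.

In the second case, let $\Gamma$ be the moral graph of $G[W]$. Every node of $W$ is an ancestor of a sink of $G[W]$, and no such sink comes after $s$. So, for $v\in\{s,c\}$, the ancestors of $v$ and its predecessors form exactly $W$. A predecessor $z$ of $v$ is therefore in $Pa_H(v)$ if and only if $\Gamma$ has a walk from $z$ to $v$ whose interior nodes come after $v$. Let $\gamma$ be such a walk from $s$ to $c$.

If $z\in Pa_H(c)\setminus\{s\}$, follow its walk to $c$ and then follow $\gamma$ backwards. This shows that $z\in Pa_H(s)$.

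If $z\in Pa_H(s)$, follow its walk to $s$ and then follow $\gamma$. The neighbors of $s$ in $\Gamma$ are its parents in $G$, which are pairwise adjacent in $\Gamma$, so the walk can skip $s$. Stopping at the first visit to $c$ shows that $z\in Pa_H(c)$.

Thus $s\to c$ is covered. Its reversal gives an I-map with topological ordering $\sigma^+$, which contains $G_{\sigma^+}$ by Theorem 2. Only $s$ and $c$ have changed their predecessors, so only arcs into them can be superfluous. $\square$

### 5.2 A Cost That Can Always Be Decreased

The reversals above need not change the BIC score. To detect the progress that they make, we penalize certain parent sets.

**Definition 6 (marking)** *A marking for $(G,h)$ declares some pairs $(y,S)$ with $|S|>h$ to be bad, subject to the following conditions, in which all graphical notions refer to $G$:*

1. *No pair $(y,Pa_G(y))$ is bad.*
2. *If $(y,S)$ is bad and $S$ d-separates $x$ from $y$, then $(y,S\cup\{x\})$ is bad.*
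3. *If $(y,S)$ is bad and $s$ is not an ancestor of any node of $S\cup\{y\}$, then $(y,S\cup\{s\})$ is bad.*
4. *If $S\cup\{c\}\subseteq Pa_G(s)$, $c\notin S$, $|S|\ge h$, and $c$ is d-connected to $S$ given the empty set, then $(c,S\cup\{s\})$ is bad.*

**Proposition 7** *(a) If $G$ has at most $h$ parents per node, declaring no pair bad gives a marking.*

*(b) If $h=k<\infty$ and $P\in\mathcal M(G)$ is generic, the pairs with $|S|>k$ and $P(y\mid S)\notin\mathcal F$ give a marking.*

**Proof:** (a) Conditions 1–3 are immediate, and the hypothesis of condition 4 never holds.

(b) Condition 1 is clear, and condition 2 follows from condition 3 of Definition 1.

For condition 3, let $Q$ be obtained from $P$ by making the table of $s$ uniform. Then $Q(y\mid S\cup\{s\})$ is the table $P(y\mid S)$ with an ignored parent, so it is not in $\mathcal F$. Since $P$ is generic, $P(y\mid S\cup\{s\})\notin\mathcal F$.

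For condition 4, let $m=|S|+1>k$ and suppose that $P(c\mid S\cup\{s\})\in\mathcal F_m$. Take a shortest collider-free path from $c$ to $S$, ending at $z$. It contains no other node of $S$. It also avoids $s$, because all its nodes are ancestors of $c$ or $z$. Given $f\in\mathcal F_m$ and a one-parent table $\pi$, define $Q\in\mathcal M(G)$ as follows:

- The nodes of the path form a positive Markov chain from $z$ to $c$. Its first transition is $\pi$, and the others are close to the identity. Since the path has no collider, this chain factorizes along its arcs with one-parent tables.
- The node $s$ depends only on $c$ and $S$, through $f$.
- All other nodes are uniform and ignore their parents.

By genericity, $Q(c\mid S\cup\{s\})=I_{Q(c\mid z)}f$ lies in $\mathcal F_m$. Letting the other transitions tend to the identity gives $I_\pi f\in\mathcal F_m$, since $\mathcal F_m$ is closed. By symmetry, $z$ may occupy any coordinate. Level $m$ is therefore invertible, which contradicts $m>k$. $\square$

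Given a marking, define
$$w(H)=\sum_{y:\ (y,Pa_H(y))\text{ bad}}|Pa_H(y)|,\qquad \kappa(H)=n\dim(H)+w(H).$$
Both are constant on the classes of $\mathcal S_h$. Condition 2 of Definition 6 gives the following fact:

$(*)$ *If deleting an arc from an I-map leaves an I-map, then $\kappa$ decreases by at least $n$.*

**Proposition 8** *Fix a marking for $(G,h)$. Every class of I-maps in $\mathcal S_h$, other than the class of $G$, has a neighbor that consists of I-maps and has smaller $\kappa$.*

**Proof:** Suppose that a class $\mathcal C$ is a counterexample. By $(*)$ and Theorem 2, each member of $\mathcal C$ equals $G_\sigma$ for each of its topological orderings $\sigma$.

(1) *Moving inside the class.* Start from such an ordering and iterate $\sigma\mapsto\sigma^+$. If $s\to c$ is absent, the graph does not change. If it is present and $c$ is small, its reversal gives a member of $\mathcal C$, which must equal $G_{\sigma^+}$. The iteration ends at $G\notin\mathcal C$. We therefore reach a member $H=G_\sigma$ in which $s\to c$ is covered and $c$ is large. Let $W$ be the active part and put $S=Pa_H(s)$, so that $|S|\ge h\ge1$.

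(2) *Building a rotation.* Continue to advance $s$, reversing the arcs that it meets but deleting none. Let $H'$ and $\sigma'$ be the current graph and ordering. Stop as soon as $H'\ne G_{\sigma'}$ or $s$ is last in $W$.

Let $s\to v_1,\dots,s\to v_m$ be the reversed arcs, with $v_1=c$. By Proposition 6, each was covered at its turn. Hence
$$Pa_H(v_i)=S\cup\{s,v_1,\dots,v_{i-1}\},$$
and $H'$ is obtained from $H$ by a rotation. In particular, it is an I-map of the same dimension.

Each $v_i$ has lost only the parent $s$, and $s$ is not an ancestor in $G$ of any other node of $W$. By condition 3, no $v_i$ contributes more to $w(H')$ than to $w(H)$. Only the contribution of $s$ can have increased.

(3) *Suppose that $H'\ne G_{\sigma'}$.* By Proposition 6, some arc into $s$ or $v_m$ can be deleted, leaving an I-map. The rotation increased $\kappa$ by at most $n-1$, and by $(*)$ the deletion decreases it by at least $n$. This contradicts the choice of $\mathcal C$.

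(4) *Suppose that $H'=G_{\sigma'}$.* Then $s$ is last in $W$, so $Pa_{H'}(s)=Pa_G(s)$. Thus $s$ contributes nothing to $w(H')$, and $S\cup\{c\}\subseteq Pa_G(s)$.

Moreover, $Pa_{H'}(c)=S\ne\emptyset$. If $c$ were d-separated from $S$ given the empty set, contraction would d-separate it from all its predecessors, and it would have no parents in $G_{\sigma'}$. Condition 4 therefore shows that $(c,S\cup\{s\})$ is bad. The contribution of $c$ falls from $|S|+1$ to at most $|S|$, and no contribution increases. Hence $\kappa(H')<\kappa(H)$, again a contradiction. $\square$

### 5.3 The Evaluation of Candidate Structures

Let the data consist of $N$ independent cases from $P$. Let $\ell(y,S)$ be the supremum of the conditional log-likelihood of $y$ given $S$ over all tables, and let $\ell_{\mathcal F}(y,S)$ be its supremum over $\mathcal F$. The usual score
$$\mathrm{BIC}(H)=\sum_y\ell(y,Pa_H(y))-\tfrac12\dim(H)\log N$$
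is constant on Markov equivalence classes. We break its ties with a small penalty for tables that do not fit the family:
$$g(H)=\mathrm{BIC}(H)-\sum_{y:\,|Pa_H(y)|>k}\min\Big\{(\ell-\ell_{\mathcal F})(y,Pa_H(y)),\ \frac{|Pa_H(y)|}{2n}\log N\Big\}.$$
This score is decomposable and constant on the classes of $\mathcal S_k$.

A *local optimum* is a configuration with no neighbor of strictly higher score. By *hill climbing* we mean the following procedure. First, apply improving arc additions while there are any. Then move to a best neighbor while this improves the score.

**Theorem 3** *Consider either of the following situations:*

*(a) $\mathcal F$ is a family that does not contain every table, $h=k$, $G$ is any DAG, $P\in\mathcal M(G)$ is generic, and the score is $g$.*

*(b) $G$ has at most $h$ parents per node, $P$ is positive and faithful to $G$, and the score is BIC.*

*With probability tending to one as $N\to\infty$, the class of $G$ is the only local optimum in $\mathcal S_h$, and hill climbing reaches it from every starting point within $n^4$ moves. Each move examines at most $n^3+(h+1)2^hn^2$ neighbors.*

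**Proof:** In (a), $k$ is finite by Proposition 2. In both situations we use the appropriate marking from Proposition 7. Let $L_0$ be the log-likelihood of $P$.

By standard multinomial asymptotics, $\ell(y,S)$ exceeds the log-likelihood of the true table $P(y\mid S)$ by $O_P(1)$. So $(\ell-\ell_{\mathcal F})(y,S)=O_P(1)$ when that table lies in $\mathcal F$. Otherwise the table is at a positive distance from the closed set $\mathcal F_{|S|}$. Pinsker's inequality and the law of large numbers then show that the difference grows linearly in $N$. For every I-map $H$, we obtain
$$\operatorname{score}(H)=L_0-\kappa(H)\frac{\log N}{2n}+O_P(1).\tag{2}$$

If $H$ is not an I-map, faithfulness implies that $P$ does not factorize according to $H$. Its score is then $L_0-\varepsilon_HN+o_P(N)$, with $\varepsilon_H>0$. By Theorem 2, some node $y$ is d-connected in $G$, given $Pa_H(y)$, to a node $x$ that precedes it in a topological ordering of $H$. Their conditional mutual information is positive, so adding $x\to y$ raises the score by an amount of order $N$.

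There are finitely many DAGs. With probability tending to one, the following statements therefore hold together:

- Every DAG that is not an I-map admits an improving addition.
- Every I-map scores higher than every DAG that is not one.
- Among I-maps, smaller $\kappa$ implies a higher score.

By Proposition 8, every class other than that of $G$ then has a better neighbor. Since the space is finite, the class of $G$ is the unique local and global optimum.

Put $e=\binom n2$. The first stage of hill climbing makes at most $e$ moves and ends at an I-map. Every later move leads to an I-map with smaller $\kappa$, so by $(*)$ it is not an addition. At most $e$ of these moves delete an arc. The others are rotations that decrease $w$. Since $0\le w\le e$, at most $e$ of them occur consecutively. The total is at most $2e+e(e+1)\le n^4$. The last assertion is Proposition 5. $\square$

### 5.4 The Meaning of the Configurations

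**Theorem 4** *Let $\mathcal F$ be a family of index $k$. Then $\mathcal M(G)=\mathcal M(H)$ if and only if $G\simeq_kH$. Moreover, if $P\in\mathcal M(G)$ is generic, $P\in\mathcal M(H)$, and $H$ has no more arcs than $G$, then $H\simeq_kG$.*

**Proof:** We begin with the second assertion. By faithfulness, $H$ is an I-map of $G$. Its skeleton therefore contains that of $G$, and the two must coincide. For nonadjacent $x$ and $y$, choose a set that d-separates them in $H$, and hence in $G$. In either graph, a common neighbor is the center of a v-structure with endpoints $x,y$ exactly when it lies outside this set. So $G$ and $H$ are Markov equivalent, which settles the case $k=\infty$.

For finite $k$, use the marking of Proposition 7(b). Neither graph has a bad pair, so $\kappa(H)=\kappa(G)$. Repeated use of Proposition 8 shows that every I-map outside the class of $G$ has cost greater than $\kappa(G)$. Hence $H\simeq_kG$.

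If $\mathcal M(G)=\mathcal M(H)$, we may assume that $H$ has no more arcs than $G$, and apply what we have just proved. The converse is Proposition 4. $\square$

Together with Proposition 2, this gives RPDAGs their semantics. For binary variables, they are the distribution equivalence classes of every family whose two-parent tables are neither the logistic ones nor unrestricted. Logistic networks require the next space, $\mathcal S_2$.

## 6. The Necessary Size of the Neighborhoods

We now allow an arbitrary search method. A *search space* is a finite set of configurations, each labeled by a DAG and equipped with a list of neighbors that does not depend on the data. Every DAG must be distribution equivalent to some label.

Fix a family $\mathcal F$ and an integer $d$ with $1\le d\le n-1$. In the next two definitions, the stated property must hold with probability tending to one, for every $G$ with at most $d$ parents per node and almost every $P\in\mathcal M(G)$.

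- A score is *consistent* if every $H$ with $P\in\mathcal M(H)$ scores higher than its proper supergraphs and than all DAGs that are not I-maps of $G$.
- A search space is *trap-free* for a score if the label of every local optimum is distribution equivalent to $G$.

**Theorem 5** *Let $h=\min(k,d)$.*

*(a) There is a consistent score, constant on distribution equivalence classes, with a trap-free search space having at most $n^3+(h+1)2^hn^2$ neighbors per configuration.*

*(b) For every consistent score that is constant on distribution equivalence classes, each trap-free search space has a configuration with at least $h2^{h-3}n$ neighbors.*

*(c) If $d=n-1$, then for every consistent score that is constant on Markov equivalence classes, each trap-free search space has a configuration with at least $\binom n22^{n-2}$ neighbors, whatever the value of $k$.*

**Proof:** (a) Use Theorem 3(a) if $k<d$, and Theorem 3(b) otherwise. Consistency follows from $(*)$ and the estimates in the proof of that theorem. The remaining requirements follow from Propositions 3 and 4 and Theorem 4.

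(b) Form $\lfloor n/(h+1)\rfloor$ disjoint blocks of $h+1$ nodes. Call a DAG *block-complete* if two nodes are adjacent exactly when they share a block. All these DAGs are $h$-equivalent, and hence distribution equivalent. By Theorem 4, some configuration has a block-complete label $H$.

Choose a block, a pair $\{x,y\}$ in it, and a subset $S$ of its other $h-1$ nodes. Take a block-complete DAG that orders this block as $S$, then $x$ and $y$, then the rest. Delete the arc between $x$ and $y$, and call the result $G$. A set d-separates $x$ and $y$ in $G$ only if its intersection with the block is $S$.

We have $\mathcal M(G)\subsetneq\mathcal M(H)$. For data from almost any $P\in\mathcal M(G)$, our configuration must therefore have a better neighbor, with label $H'$. By consistency, $H'$ is an I-map of $G$, so it has all the adjacencies of $G$. If $x$ and $y$ were also adjacent, $H'$ would contain a block-complete DAG and could not score higher than $H$.

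Thus $\{x,y\}$ is the only nonadjacent pair of $H'$ within a block. Any set that d-separates this pair in $H'$ also does so in $G$, and hence determines $S$. Different choices therefore require different neighbors, whose number is at least
$$\Big\lfloor\frac n{h+1}\Big\rfloor\binom{h+1}2\,2^{h-1}\ \ge\ h\,2^{h-3}n.$$

(c) Use a single block of $n$ nodes. All complete DAGs have the same score, and the model of one of them contains $P$. A better neighbor of a complete DAG must therefore be an I-map of $G$ that is not complete. We conclude as in (b). $\square$

### 6.1 Comparison with Other Approaches

The closest work is selective greedy equivalence search (Chickering & Meek, 2015). Its number of operators is polynomial, with an exponent that grows with a bound on the parents, the clique size or the v-width. For a bound $d$ on the parents, Theorem 3(b) replaces $n^{O(d)}$ by $2^dn^{O(1)}$. Under its assumptions on the mechanisms, Theorem 3(a) needs no graphical bound at all. Kočka and Castelo (2001) combine random covered reversals with arc additions and deletions. Solus, Wang and Uhler (2021) obtain consistency by exploring sequences of covered reversals along which the score may stay constant. In our search, every move strictly improves the score.

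Among methods based on independence tests, that of Mokhtarian, Akbari, Ghassami and Kiyavash (2021) already uses $2^dn^{O(1)}$ tests. Franquesa Monés, Zhang and Uhler (2026) show that the number of tests must be exponential in the size of the largest undirected clique of the essential graph. The counting argument in Theorem 5(b) rests on the same obstruction, namely the many possible separating sets inside a clique. Theorem 3(a) shows that, for generic parameters, every restricted family in the sense of Definition 1 removes it for large cliques.

Restrictions on the mechanisms have long been used to find a causal ordering directly. Peters, Mooij, Janzing and Schölkopf (2014) recognize sinks in additive noise models. Song, Park and Park (2026) do so for count variables with at least three values, and Gao and Aragam (2021) use conditions on entropies. Recognizing a sink by the fit of its mechanism is not enough in our setting. In a logistic network with at most two parents per node, for example, every variable is logistic given all the others.

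Heckerman (1998) observed that Markov equivalent DAGs with generalized linear mechanisms need not represent the same distributions. Deng, Lee and Aragam (2026) give finite-sample guarantees for the global optimizers of a penalized likelihood in such models. For the families of Definition 1, Theorem 4 describes the equivalence classes exactly, and Theorem 3 shows how a local search reaches the correct one.

## 7. Concluding Remarks

For the families of Definition 1, a single integer governs both identification and search. The index determines which arc directions generic observational distributions reveal. It also determines, up to polynomial factors, how many neighbors are needed to exclude false local optima in large samples. RPDAGs are the spaces of index one, and rotations supply the operator that they were missing.

The results have three limitations. The family must be known, and the variables must share their set of states. The search may visit dense graphs, so the sample needed for Theorem 3 may be exponential in $n$. Finally, we have counted moves and neighbors, whereas evaluating $g$ also requires maximum likelihood fits within the family. Finite-sample guarantees, families that vary from node to node, and an experimental study of rotations remain for future work.
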